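\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\G}{\mathcal G}
\newcommand{\F}{\mathcal F}
\def\qedp{\hspace*{\fill}~{\tiny $\blacksquare$}}

\begin{document}
\title{A Two-thirds Law for Self-triggered Averaging\\ under Fast Link Jamming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consensus networks are usually designed to be as well connected as possible. In this paper, we ask which topology is best when an attacker can jam each link separately. We consider the self-triggered ternary protocol of Senejohnny, Tesi and De Persis, under Denial-of-Service attacks limited only by their intensity $\alpha$ and their Persistency-of-Communication time $\Phi$. Such attacks may switch many times within a time $\Phi$. Fix any $\alpha\in(0,1)$, let the number $n$ of nodes be large, let the initial disagreement be at most $\Phi$, and let the sensitivity satisfy $\eps\le\Phi n^{-20}$. We prove that the worst-case consensus time, in units of $\Phi\ln(\Phi/\eps)$, is at least of order $(n/\ln n)^{2/3}$ on every connected graph. It is of order $n^{2/3}$ on a cubic expander whose edges are replaced by paths of about $n^{1/3}$ links, and of order $n$ on the complete graph. The same exponent $2/3$ governs pairwise gossip when an adversary orders, and may repeat, the exchanges.
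\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{ireless} links expose distributed control systems to Denial-of-Service (DoS) attacks, in which a jammer decides when neighboring agents can communicate. A standard model restricts only the average frequency and duration of the attack \cite{DT}. Senejohnny, Tesi and De Persis \cite{STD} applied this model to each link of a self-triggered consensus network with ternary controls \cite{DF}. They showed that if the attack intensity on every link is below one, then each failed transmission is followed by a successful one within a time $\Phi$. They called this property Persistency-of-Communication (PoC), and proved that it yields consensus on every connected graph.

Since every connected topology works, the designer's question is which one works fastest. The bound on the consensus time in \cite{STD} grows like $\Phi/\eps^2$, where $\eps$ is the sensitivity of the controllers, and it involves the graph only through its degrees. For fixed or randomly activated links the question is well understood. The speed is governed by a spectral gap \cite{OM,Boyd}, and on complete graphs and expanders \cite{Kar} a bounded number of communication rounds halves the disagreement.

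For adversarial schedules, exponential convergence is known \cite{Liu}. If the averaging weights are bounded below, $O(n^2)$ periods of joint connectivity halve the disagreement of $n$ nodes, whatever the topology \cite{NOOT}, and the order $n^2$ is attained on a path \cite{OT}. Worst-case rates have also been obtained for general persistently excited gradient flows \cite{CMP}. These results do not say how much can be gained by choosing the nominal graph well.

We answer this question up to a factor $(\ln n)^{2/3}$. Suppose that $n$ is large, that $\eps\le\Phi n^{-20}$ and that the initial disagreement is at most $\Phi$. Measure time in units of $\Phi\ln(\Phi/\eps)$. Then the following holds for every fixed attack intensity $\alpha\in(0,1)$, however small.
\begin{itemize}
\item On \emph{every} connected graph, a periodic jammer forces a consensus time of order at least $(n/\ln n)^{2/3}$ (Theorem~\ref{thm:lower}).
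\item On the complete graph, the worst-case time is of order $n$. On cubic expanders, it lies between the orders $n/\ln n$ and $n$ (Theorems~\ref{thm:lower} and~\ref{thm:expansion}).
\item If each edge of a cubic expander is stretched into a path of about $n^{1/3}$ links, the worst-case time is of order $n^{2/3}$ (Theorems~\ref{thm:lower} and~\ref{thm:stretched}).
\end{itemize}
Thus no topology has a consensus time independent of its size, and the best connected topologies are polynomially far from optimal. The jammer must be fast, in the sense that it switches many times within a time $\Phi$. The model of \cite{STD} allows this when $\eps$ is small. Section V gives a version for pairwise gossip that involves neither $\eps$ nor $\Phi$.

The attack lets nodes communicate only when their values are already close. This moves the disagreement around the network while dissipating very little of it. The principle is that of the counterflow heat exchanger, which has been analyzed for bodies that can be put in contact freely \cite{MP,Kom}. Our contribution is to carry it out on an arbitrary graph, and to find a graph that obstructs it almost as much as possible. Three further ingredients come from earlier work. Lemma~\ref{lem:union} is a variant of Gao's inequality for products of projections \cite{Gao}. Our Lyapunov function is in the spirit of the rank-weighted sums of \cite{HT} and of the energy bounds of \cite{Chazelle}. The first step of the Appendix is a special case of the transport bound of \cite{Hagg,Tea}.

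The paper is laid out as follows. Sections II and III describe the network and the attacks. Section IV contains the main results. Section V treats simultaneous jamming and gossip, Section VI compares some topologies, and Section VII lists open questions.

\section{Self-triggered consensus network}

\subsection{System definition}

Let $\G=(\mathcal I,\mathcal E)$ be a simple, connected, undirected graph with $n\ge3$ nodes, degrees $d_i$ and diameter $D$. The node states evolve as
\begin{equation}\label{eq:plant}
\dot x_i=\sum_{j:\{i,j\}\in\mathcal E}u_{ij},\qquad u_{ij}=-u_{ji}\in\{-1,0,1\}.
\end{equation}
For a link $e=\{i,j\}$, let $J_e(t)$ be the interval with endpoints $x_i(t)$ and $x_j(t)$, and let $|J_e|$ be its length. Put $|u_e|:=|u_{ij}|$ and
\[
\mu_e:=\frac1{2(d_i+d_j)}\le\frac14 .
\]
The protocol of \cite{STD} has one parameter, the sensitivity $\eps>0$. Each link makes a first transmission attempt at time $0$, and acts as follows at each attempt.
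\begin{enumerate}
\item If the attempt succeeds and $|J_e|\ge\eps$, it sets $u_{ij}=\operatorname{sign}(x_j-x_i)$ and makes its next attempt after a time $\mu_e|J_e|$. We call this period a \emph{pulse}.
\item Otherwise, it sets $u_{ij}=0$ and makes its next attempt after a time $\mu_e\eps$.
\end{enumerate}
The controls are constant between attempts. Since they have unit size, states and times are measured in the same unit.

The sum of the states is conserved, and we always take it to be zero. The Euclidean norm $\|x\|$ then measures the disagreement. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

\subsection{Basic properties}

The difference $x_j-x_i$ changes at a rate of at most $1/(2\mu_e)$. Hence, during a pulse, it keeps its sign and at least half of its sampled size. After a successful attempt that starts no pulse, $|J_e|<3\eps/2$ until the next attempt. In particular,
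\begin{equation}\label{eq:downhill}
u_{ij}=w_e(t)(x_j-x_i),
\end{equation}
where the weights $w_e$ are nonnegative, bounded and piecewise continuous. It follows that $\|x\|$ and $\max_ix_i-\min_ix_i$ never increase.

As in \cite{STD}, the target set is
\[
\mathscr E:=\{x:\ \max\nolimits_ix_i-\min\nolimits_ix_i<\eps(n-1)\}.
\]
It is forward invariant, and the \emph{consensus time} is $\inf\{t:x(t)\in\mathscr E\}$. We shall use the implications
\begin{equation}\label{eq:target}
x\in\mathscr E\ \Rightarrow\ \|x\|<n^{3/2}\eps,\qquad\quad
x\notin\mathscr E\ \Rightarrow\ \|x\|\ge\eps(n-1)/\sqrt2 .
\end{equation}

\section{Network Denial-of-Service}

\subsection{DoS characterization}

Each link has its own sequence of DoS intervals, during which its attempts fail. Let $n_e(s,t)$ be the number of these intervals that begin in $[s,t]$, and let $\Xi_e(s,t)$ be the part of $[s,t]$ that they cover.

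\begin{assumption}[DoS frequency and duration]\label{ass:dos}
For each link $e$ there are $\eta_e\ge1$, $\kappa_e\ge0$, $\tau_{f,e}>0$ and $\tau_{d,e}>1$ such that, for all $t\ge s\ge0$,
\[
n_e(s,t)\le\eta_e+\frac{t-s}{\tau_{f,e}},\qquad
|\Xi_e(s,t)|\le\kappa_e+\frac{t-s}{\tau_{d,e}} .
\]
\end{assumption}

The \emph{intensity} and the \emph{PoC time} of the attack on $e$ are
\[
\alpha_e:=\frac1{\tau_{d,e}}+\frac{\mu_e\eps}{\tau_{f,e}},\qquad
\Phi_e:=\frac{\kappa_e+(\eta_e+1)\mu_e\eps}{1-\alpha_e}.
\]

\begin{proposition}[{\cite[Proposition 2]{STD}}]\label{prop:poc}
If $\alpha_e<1$ and an attempt on $e$ fails at time $t$, then an attempt on $e$ succeeds in $[t,t+\Phi_e]$. \qedp
\end{proposition}

Fix $\alpha\in(0,1)$ and $\Phi>0$. An attack is \emph{admissible} if it satisfies Assumption~\ref{ass:dos} with $\alpha_e\le\alpha$ and $\Phi_e\le\Phi$ on every link. We denote by $T(\G,R)$ the supremum of the consensus time over all admissible attacks and all initial states with $\|x(0)\|\le R$.

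\subsection{An example}

Suppose that a node with value $0$ is averaged, in turn, with nodes holding the values $1,2,\dots,m$. The successive gaps obey $g_1=1$ and $g_{k+1}=1+g_k/2$, so they stay below $2$. The node ends above $m-1$, and the sum of the squares falls by less than $2m$. The squared disagreement is about $m^3/12$. A node has therefore crossed almost the whole range of values at a relative cost of order $m^{-2}$. The attack constructed below repeats this operation with connected groups of nodes.

\section{Consensus time under DoS}

The analysis has two parts. We first construct sequences of averaging operations that dissipate little, and turn them into admissible attacks. We then introduce a Lyapunov function that limits every attack, and use it to identify a nearly optimal topology.

\subsection{Schedules that dissipate little}

For $\F\subseteq\mathcal E$, let $P_\F$ be the orthogonal projection that averages a vector over each connected component of $(\mathcal I,\F)$. A \emph{$q$-schedule} is a sequence of \emph{steps} $\F_1,\dots,\F_N\subseteq\mathcal E$, of which $q$ are marked as \emph{rests}, such that each link is absent from at most two rests. Its \emph{loss} is $1-\|U\|^2$, where $U$ is the restriction of $P_{\F_N}\cdots P_{\F_1}$ to the zero-sum vectors.

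\begin{lemma}\label{lem:union}
Let $P_1,\dots,P_N$ be orthogonal projections. Let $y^0,\dots,y^N$ be vectors of equal norm with $P_ky^k=P_ky^{k-1}$ for all $k$. Then
\[
\|y^0\|^2-\|P_N\cdots P_1y^0\|^2\le4\sum_{k=1}^N\|y^{k-1}-P_ky^{k-1}\|^2 .
\]
\end{lemma}

\emph{Proof.} Denote the left side by $L$ and the sum by $\Sigma$. Put $z^0=y^0$, $z^k=P_kz^{k-1}$ and $P_k^\perp=I-P_k$, so that $L=\sum_k\|P_k^\perp z^{k-1}\|^2$. The hypothesis gives
\[
\langle y^k,z^k\rangle=\langle y^{k-1},P_kz^{k-1}\rangle
=\langle y^{k-1},z^{k-1}\rangle-\langle P_k^\perp y^{k-1},P_k^\perp z^{k-1}\rangle .
\]
By the Cauchy--Schwarz inequality, $\|y^0\|^2-\langle y^N,z^N\rangle\le\sqrt{\Sigma L}$. Since $2\langle y^N,z^N\rangle\le\|y^0\|^2+\|z^N\|^2$, we obtain $L\le2\sqrt{\Sigma L}$. \qedp

The hypothesis holds if $y^k$ arises from $y^{k-1}$ by permuting entries within a set that $P_k$ averages. We call $\|y^{k-1}-P_ky^{k-1}\|^2$ the \emph{cost} of step $k$. The lemma reduces the design of an attack to a sorting problem.

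\begin{proposition}\label{prop:schedule}
There is an absolute constant $C_0\ge1$ with the following property. If $q\ge6$ is an integer and
\begin{equation}\label{eq:lambda}
\lambda:=C_0\min\Big\{\frac{q^2D}{n},\ \frac{q^3\ln^2n}{D^2}\Big\}\le\frac12 ,
\end{equation}
then $\G$ has a $q$-schedule with at most $n^2$ steps and loss at most $\lambda$.
\end{proposition}

\emph{Proof.} \emph{Case 1: the first term is the minimum.} Put $H=D+1$, $M=\lfloor n/(qH)\rfloor$ and $m=(M-2)H$. By \eqref{eq:lambda} we have $M\ge4$, so $m\ge MH/2$ and $M\ge n/(4qD)$.

Take a shortest-path spanning tree from any root. Every path from the root has at most $H$ nodes. Call a set of nodes \emph{closed} if it contains the ancestors of its members. Unions of closed sets are closed, and nonempty closed sets are connected.

Number the nodes in depth-first preorder, and cut the first $qMH$ of them into consecutive blocks $B_1,\dots,B_{qM}$ of size $H$. Let $A_j$ be the set of proper ancestors of the first node of $B_j$, and let $A_{qM+1}=\emptyset$. In preorder, a node and its descendants form an interval. Therefore
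\begin{equation}\label{eq:blocks}
A_j\cup B_j\ \text{is closed},\qquad |A_j\cup B_j|\le2H,\qquad A_{j+1}\subseteq A_j\cup B_j .
\end{equation}

A \emph{list} is an ordering of all the nodes. Its \emph{template} is the vector obtained by giving the values $1,\dots,m$ to the last $m$ nodes, giving $0$ to the others, and subtracting the mean. All templates have the same squared norm, which is at least
\begin{equation}\label{eq:norm}
(m^3-m)/12\ge M^3H^3/128 .
\end{equation}
For a set $S$ with $|S|\ge m$, all lists that end with $S$ in preorder have the same template. Denote it by $y(S)$.

A \emph{move} reorders a segment of at most $4H$ consecutive entries of the list, provided that these nodes form a connected set. The associated step consists of the links inside the segment. The templates before and after the move satisfy the hypothesis of Lemma~\ref{lem:union}. Values at adjacent positions differ by at most one, so the cost is at most $(4H)^3/12\le6H^3$. The inverse of a move is a move.

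\emph{Claim.} Let $S=B_a\cup\dots\cup B_b$ consist of at least $M$ blocks, and let $K\subseteq B_1\cup\dots\cup B_b$ be closed, with $|K|\le2H$. Then $y(S)$ can be turned into $y(S\setminus K)$ by $2(b-a+1)$ moves.

To prove this, note first that $|S\setminus K|\ge m$. Let $K'$ be either $\emptyset$ or $K$, and define
\[
Z_j:=A_j\cup K'\cup\big(K\cap(B_1\cup\dots\cup B_{j-1})\big),\qquad
Q_j:=(A_j\cup B_j)\setminus(A_{j+1}\cup K).
\]
Start from a list ending with $(Z_a,\ B_a\setminus K',\dots,B_b\setminus K')$, each set being written in preorder. Its template is $y(S\setminus K')$. By \eqref{eq:blocks}, the set $Z_j\cup(B_j\setminus K')$ is closed, has at most $4H$ nodes, and is the disjoint union of $Q_j$ and $Z_{j+1}$. For $j=a,\dots,b$, we may thus replace the segment $(Z_j,\ B_j\setminus K')$ with $(Q_j,\ Z_{j+1})$ in one move. The final list ends with
\[
(Q_a,\dots,Q_b,\ A_{b+1}\cup K).
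\]
This tail has at least $m$ entries and does not depend on the choice of $K'$. The moves for $K'=\emptyset$, followed by the inverse moves for $K'=K$, prove the claim.

Now let $S=B_a\cup\dots\cup B_b$ have exactly $M$ blocks, with $b<qM$, and let $S^+=S\cup B_{b+1}$. Apply the claim to $S$ with $K=A_{b+1}$, and to $S^+$ with $K=A_{b+1}\cup B_{b+1}$. Both applications lead to $y(S\setminus A_{b+1})$. Moreover, $y(S^+)=y(S^+\setminus B_a)$. Hence $4M+2\le5M$ moves shift $S$ forward by one block.

Repeating this, we pass through the templates of the disjoint sets $S_r=B_{(r-1)M+1}\cup\dots\cup B_{rM}$ for $r=1,\dots,q$. At $y(S_r)$ we insert a rest, consisting of all links with no endpoint in $S_r$. Its cost is zero, because $y(S_r)$ is constant outside $S_r$. Each link meets at most two of the sets $S_r$, so we have a $q$-schedule. It has at most $5qM^2+q\le n^2$ steps, of total cost at most $30qM^2H^3$. By Lemma~\ref{lem:union} and \eqref{eq:norm}, its loss is at most $Cq/M\le Cq^2D/n$.

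\emph{Case 2: the second term is the minimum.} Take two nodes at distance $D$. For one of them, say $o$, at most $n/2$ nodes lie at distance less than $D/2$. Put
\[
f_i:=\exp\big(-\gamma\operatorname{dist}(o,i)\big),\qquad \gamma:=\ln(100n)/D .
\]
Then $\|f\|\ge1$ and $\sum_if_i\le\sqrt{n/2}\,\|f\|+\sqrt n/10\le0.81\sqrt n\,\|f\|$. Subtracting the mean from $f$ therefore leaves a vector $y$ with $\|y\|^2\ge\|f\|^2/3$.

For $r=1,\dots,q$, let $\F_r$ omit exactly the links between nodes at distances $j$ and $j+1$ from $o$ with $j\equiv r \pmod q$. Mark all these steps as rests. Each link is omitted at most once, and $q\le D$ by \eqref{eq:lambda}. On a component of $\F_r$, the value $f_i$ exceeds the minimum of $f$ by at most $\gamma qf_i$. Thus $\|y-P_{\F_r}y\|^2\le\gamma^2q^2\|f\|^2$. Lemma~\ref{lem:union}, with all vectors equal to $y$, bounds the loss by $12q^3\gamma^2\le Cq^3\ln^2n/D^2$. \qedp

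\subsection{A lower bound for every topology}

The next lemma shows that, near consensus, a jammer can make the protocol perform any projection $P_\F$ quickly.

\begin{lemma}\label{lem:slot}
Let $\sigma\ge6n^{3/2}\eps$ and $\|x(0)\|\le\sigma/(4\sqrt n)$. Divide time into consecutive slots $[s,s')$ of length at least $\sigma$. In each slot, let some set $\F$ of links be available and let all other links be jammed. Then, in each slot,
\begin{equation}\label{eq:slot}
\|x(s')-P_\F x(s)\|\le6n^3\eps .
\end{equation}
\end{lemma}

\emph{Proof.} Let $r_*=3n^{3/2}\eps\le\sigma/2$. We argue by induction over the slots, assuming that every link makes an attempt in $[s,s+r_*]$. This holds for $s=0$.

During $[s,s+r_*]$ the state moves by at most $n^{3/2}r_*$. In the remainder of the slot, jammed links have zero control, so $P_\F x$ is constant. Also, the latest attempt on each link of $\F$ has succeeded, so such a link is in a pulse whenever $|J_e|\ge3\eps/2$.

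Let $r=\|x-P_\F x\|$. Some component contains two values that differ by at least $r/\sqrt n$, and a path of fewer than $n$ links joins them. Hence $r$ is nonincreasing, and
\begin{equation}\label{eq:finite}
r\dot r=-\sum_e|u_e||J_e|\le-\frac r{\sqrt n}+\frac{3n\eps}2\le-\frac r{2\sqrt n}\qquad\text{when } r\ge r_* .
\end{equation}
Since $r\le\|x(0)\|$, we have $r\le r_*$ after a further time $\sigma/2$. The left side of \eqref{eq:slot} is thus at most $r_*+n^{3/2}r_*\le6n^3\eps$.

Finally, a pulse in progress at time $s'$ has $|J_e(s')|\le\sqrt2\,r_*$. Its sampled gap was at most twice as large, so it lasts at most $r_*$. Every other link makes an attempt within a time $\eps/4$. This completes the induction. \qedp

\begin{theorem}[Lower bound]\label{thm:lower}
For every $\alpha\in(0,1)$ there is $n_0(\alpha)$ such that the following holds. If $\G$ is any connected graph with $n\ge n_0(\alpha)$ nodes and diameter $D$, and $\eps\le\Phi n^{-20}$, then
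\[
\frac{T(\G,\Phi)}{\Phi\ln(\Phi/\eps)}\ \ge\ c\max\Big\{\frac{\alpha n}D,\ \frac{\alpha^2D^2}{\ln^2n}\Big\}\ \ge\ c\,\alpha^{4/3}\Big(\frac n{\ln n}\Big)^{2/3}.
\]
The attack that gives this bound is periodic and does not depend on $\eps$.
\end{theorem}

\emph{Proof.} Let $q=\lceil6/\alpha\rceil$. For positive numbers, $\min\{X,Y\}\le X^{2/3}Y^{1/3}\le\max\{X,Y\}$. This gives the second inequality of the theorem. It also shows that the number $\lambda$ in \eqref{eq:lambda} is at most $C_0q^{7/3}(\ln n/n)^{2/3}$, which is at most $1/2$ for large $n$. Note that $\lambda\ge n^{-2}$.

Take the schedule of Proposition~\ref{prop:schedule}, and let $\theta=\Phi/16$ and $\sigma=\theta/n^2$. The jammer makes the sets $\F_1,\dots,\F_N,\F_N,\dots,\F_1$ available in turn, and then starts again. Each rest lasts $\theta$, and every other step lasts $\sigma$.

\emph{Admissibility.} The period $\Pi$ is at least $2q\theta$. It contains at most $2n^2$ slots, and each link is jammed for at most $4\theta+2n^2\sigma=6\theta$ of it. Hence Assumption~\ref{ass:dos} holds with
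\[
\eta_e=2n^2,\qquad \tau_{f,e}=q\theta/n^2,\qquad \kappa_e=6\theta,\qquad \tau_{d,e}=q/3 .
\]
Since $\eps\le\sigma$, we obtain $\alpha_e\le13/(4q)\le13\alpha/24$ and $\Phi_e\le7\theta\cdot24/11\le\Phi$.

\emph{Decay.} The product of the projections over one period acts on zero-sum vectors as $U^\top U$. This symmetric operator has a unit eigenvector $v$ with eigenvalue at least $1-\lambda$. Take $x(0)=a_0v$ with $a_0=\sigma/(4\sqrt n)$, and put $a_p=\langle v,x(p\Pi)\rangle$. Projections do not increase errors, so Lemma~\ref{lem:slot} gives
\[
a_{p+1}\ge(1-\lambda)a_p-12n^5\eps\ge(1-\tfrac32\lambda)a_p\ge e^{-3\lambda}a_p
\]
as long as $a_p\ge a_*:=24n^7\eps$. For large $n$ we have $a_0/a_*\ge\sqrt{\Phi/\eps}$. Therefore $a_p\ge a_*$ for all integers $p\le\ln(\Phi/\eps)/(6\lambda)$, and for these $p$ we have $x(p\Pi)\notin\mathscr E$ by \eqref{eq:target}. The consensus time is thus at least $c\,(q/\lambda)\,\Phi\ln(\Phi/\eps)$. The result follows from \eqref{eq:lambda} and $q\le7/\alpha$. \qedp

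\subsection{A Lyapunov function that counts transfers}

The function $\|x\|^2$ hardly decreases under a transfer between nodes with close values. We use instead
\[
V(x):=\max_\pi\sum_i\Big(1+\frac{\pi(i)}n\Big)x_i^2 ,
\]
where $\pi$ ranges over the bijections $\mathcal I\to\{1,\dots,n\}$. Clearly $\|x\|^2\le V(x)\le2\|x\|^2$. For $e=\{i,j\}$, let $m_e=\max\{|x_i|,|x_j|\}$. Given an interval $[t_0,t_1]$, define
\[
\Lambda_e:=\int_{t_0}^{t_1}|u_e||J_e|\,dt,\qquad F_e:=\int_{t_0}^{t_1}|u_e|\,m_e\,dt,\qquad
\Lambda:=\sum_e\Lambda_e,\qquad F:=\sum_eF_e .
\]
Here $\Lambda$ measures dissipation, while $F$ measures transfers even when they cross very small gaps.

Call $[t_0,t_1]$ a \emph{window} if $x(t_0)\notin\mathscr E$ and $t_1=t_0+\Phi+2\|x(t_0)\|$. By Section II-B and \eqref{eq:target}, each link makes an attempt within a time $\|x(t_0)\|$ after $t_0$, and no later pulse lasts longer than $\|x(t_0)\|$. By Proposition~\ref{prop:poc}, a window therefore contains a successful attempt on every link, together with the whole pulse that this attempt may start.

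\begin{lemma}\label{lem:V}
\emph{(a)} For any inputs of the form \eqref{eq:downhill}, ternary or not,
\[
V(x(t_0))-V(x(t_1))\ge2(\Lambda+F/n).
\]
\emph{(b)} Let $\tau\ge1$. Suppose that $\|x(t_0)\|^2\le\tau(\Lambda+F/n)$ on every window, under every admissible attack. Then $T(\G,R)\le C\tau\,(R+\Phi\ln(R/\eps))$ for all $R\ge2\eps$.
\end{lemma}

\emph{Proof.} (a) The function $V(x(t))$ is locally Lipschitz. At almost every time, its derivative can be computed with any maximizing $\pi$ held fixed. Write each link with $u_e\ne0$ as $\{i,j\}$ with $x_i>x_j$. Then
\[
\dot V=-2\sum_e|u_e|\Big(|J_e|+\frac{\pi(i)x_i-\pi(j)x_j}n\Big).
\]
A maximizing $\pi$ gives higher ranks to larger squares. If $x_j\ge0$, then $\pi(i)\ge\pi(j)+1$, so $\pi(i)x_i-\pi(j)x_j\ge x_i=m_e$. The case $x_i\le0$ is symmetric. If $x_i>0>x_j$, the same expression is at least $|x_i|+|x_j|\ge m_e$. Integration proves (a).

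(b) By (a), each window multiplies $V$ by at most $1-1/\tau$. After $k$ consecutive windows, $\|x\|\le\sqrt2\,Re^{-k/(2\tau)}$. By \eqref{eq:target}, at most $1+2\tau\ln(R/\eps)$ windows precede the entry into $\mathscr E$. Summing their lengths proves (b). \qedp

Both of our upper bounds use the function $\psi(a):=a|a|$, which satisfies
\begin{equation}\label{eq:psi}
\max\{\tfrac12(a-b)^2,\ |a^2-b^2|\}\le|\psi(a)-\psi(b)|\le2\max\{|a|,|b|\}\,|a-b| .
\end{equation}
Define the \emph{expansion} of $\G$ by
\[
h:=\min_{0<|S|\le n/2}\ \frac1{|S|}\sum_{e\text{ leaving }S}\mu_e .
\]
Integrating over the level sets of a vector $f$ gives the standard inequality
\begin{equation}\label{eq:coarea}
\sum_{e=\{i,j\}}\mu_e|f_i-f_j|\ge h\sum_i|f_i-\operatorname{median}f| .
\end{equation}

\begin{theorem}[Well-connected graphs]\label{thm:expansion}
If $nh^2\ge32$ and $R\ge2\eps$, then
\[
T(\G,R)\le C\,\frac nh\,\big(R+\Phi\ln(R/\eps)\big).
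\]
\end{theorem}

\emph{Proof.} Fix a window and write $\xi=x(t_0)$. Let $o_i$ be the oscillation of $\psi(x_i(t))$ over the window. Then $o_i\le2\sum_{e\ni i}F_e$, so $\sum_io_i\le4F$.

Consider the successful attempt on $e=\{i,j\}$, made at time $s$, and let $g=|J_e(s)|$. If $g\ge\eps$, a pulse of length $\mu_eg$ follows. During this pulse, $m_e\ge m_e(s)-g/2$ and $m_e\ge g/4$, so $m_e\ge m_e(s)/3$. Hence $2\mu_em_e(s)g\le6F_e$. If instead $g<\eps$, then
\[
2m_e(s)g\le\frac h2m_e(s)^2+\frac{2\eps^2}h\le\frac h2(\xi_i^2+\xi_j^2+o_i+o_j)+\frac{2\eps^2}h .
\]
In both cases, $|\psi(\xi_i)-\psi(\xi_j)|\le o_i+o_j+2m_e(s)g$. Multiply by $\mu_e$ and sum over the links, using $\sum_{e\ni i}\mu_e\le1/2$. This gives
\[
\sum_e\mu_e|\psi(\xi_i)-\psi(\xi_j)|\le8F+\frac h4\big(\|\xi\|^2+4F\big)+\frac{n\eps^2}{2h}.
\]
Since $\xi$ has zero sum, \eqref{eq:psi} and \eqref{eq:coarea} bound the left side from below by $h\|\xi\|^2/2$. By \eqref{eq:target} and $nh^2\ge32$, the last term is at most $h\|\xi\|^2/8$. As $h\le1/2$, we conclude that $\|\xi\|^2\le72F/h$. Now apply Lemma~\ref{lem:V}(b). \qedp

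\subsection{A nearly optimal topology}

There is a constant $h_0>0$ such that, for every large even $k$, some simple $3$-regular graph on $k$ nodes has expansion at least $h_0$ \cite{Bol}. We call such a graph a \emph{cubic expander}. Given an integer $\ell\ge2$, replace each of its edges by a path having between $\ell$ and $2\ell$ links. We call the result an \emph{$\ell$-stretched expander}.

On this graph the attacker has two options. It can accept gaps of relative size $1/\ell$ along the paths, which dissipates a fraction $1/\ell^2$ of the squared disagreement. Or it can close these gaps gradually, which requires transfers over distances of order $\ell$. The next result shows that it has no cheaper option.

\begin{proposition}\label{prop:stretched}
Let $\eps\ge0$, and let $x$ be a zero-sum solution on an $\ell$-stretched expander, with inputs of the form \eqref{eq:downhill}, ternary or not. Suppose that, for every link $e$, the number $g_e:=\min_{[t_0,t_1]}|J_e|$ satisfies
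\begin{equation}\label{eq:service}
g_e<\eps\qquad\text{or}\qquad\int_{t_0}^{t_1}|u_e|\,dt\ge\frac{g_e}{12}.
\end{equation}
Then
\[
\|x(t_0)\|^2\le C\big(\ell^2\Lambda+F/\ell+\ell^2n\eps^2\big).
\]
\end{proposition}

\emph{Proof.} See the Appendix. \qedp

For large $n$, take $\ell=\lceil n^{1/3}\rceil$ and $k=2\lfloor n/(4\ell)\rfloor$. As the path lengths vary, the number of nodes takes every value between $k+\frac32k(\ell-1)$ and $k+\frac32k(2\ell-1)$. This range contains $n$. Let $\mathcal S_n$ be an $\ell$-stretched expander with exactly $n$ nodes.

\begin{theorem}[Upper bound]\label{thm:stretched}
For all sufficiently large $n$, all $\alpha\in(0,1)$, all $\Phi,\eps>0$ and all $R\ge2\eps$,
\[
T(\mathcal S_n,R)\le Cn^{2/3}\big(R+\Phi\ln(R/\eps)\big).
\]
\end{theorem}

\emph{Proof.} All degrees are at most three, so $\mu_e\ge1/12$ and \eqref{eq:service} holds on every window. By \eqref{eq:target}, $\ell^2n\eps^2\le Cn^{-1/3}\|x(t_0)\|^2$. For large $n$, this term can be absorbed in the left side of Proposition~\ref{prop:stretched}. We obtain
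\[
\|x(t_0)\|^2\le C\max\{\ell^2,\ n/\ell\}\,(\Lambda+F/n).
\]
Lemma~\ref{lem:V}(b) applies with $\tau=Cn^{2/3}$. \qedp

Theorems~\ref{thm:lower} and~\ref{thm:stretched} combine into the main result of this paper.

\begin{corollary}[Two-thirds law]\label{cor:main}
Let $\alpha\in(0,1)$, let $n$ be large enough in terms of $\alpha$, and let $\eps\le\Phi n^{-20}$. Then
\[
c\,\alpha^{4/3}\Big(\frac n{\ln n}\Big)^{2/3}\ \le\ \min_\G\ \frac{T(\G,\Phi)}{\Phi\ln(\Phi/\eps)}\ \le\ Cn^{2/3},
\]
where the minimum is over all connected graphs with $n$ nodes. \qedp
\end{corollary}

\section{Discussion and extensions}

\subsection{Comparison with simultaneous jamming}

The slowdown in Theorem~\ref{thm:lower} depends on the links failing separately. Suppose that an admissible attack uses the same DoS intervals on all links, and prolong each interval by $\eps\max_e\mu_e$. By Assumption~\ref{ass:dos}, the part of $[0,t]$ outside the prolonged intervals has measure at least $(1-\alpha)(t-\Phi)$; see \cite[Appendix]{STD}. At these times the latest attempt on every link has succeeded, so \eqref{eq:finite} holds with $\F=\mathcal E$. Thus $\|x\|\le3n^{3/2}\eps$ by the time $\Phi+2\sqrt n\,\|x(0)\|/(1-\alpha)$, which does not depend on $\eps$. The attack of Theorem~\ref{thm:lower} keeps $\|x\|$ above this level for a time that grows like $\ln(1/\eps)$.

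\subsection{Gossip in an adversarial order}

In pairwise gossip, the two endpoints of a link replace their values by their mean. Call a \emph{round} any finite sequence of such exchanges that uses every link at least once. Repetitions are allowed.

\begin{corollary}\label{cor:gossip}
Let $n$ be sufficiently large.
\begin{enumerate}
\item On every connected graph there are a round and a zero-sum initial state such that halving $\|x\|$ takes at least $c\max\{n/D,\ D^2/\ln^2n\}\ge c\,(n/\ln n)^{2/3}$ repetitions of that round.
\item On $\mathcal S_n$, any $Cn^{2/3}$ rounds halve $\|x\|$, for every zero-sum initial state.
\end{enumerate}
\end{corollary}

\emph{Proof.} 1) Take the schedule of Proposition~\ref{prop:schedule} with $q=6$. For large $n$ we have $\lambda\le1/4$. Every link belongs to some rest. Each $P_\F$ is the limit of repeated sweeps of exchanges over $\F$. Hence some round acts on zero-sum vectors as an operator $\tilde U$ with $\|\tilde U\|^2\ge1-2\lambda$. This round followed by its reversal acts as $\tilde U^\top\tilde U$, which has an eigenvalue of at least $1-2\lambda$.

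2) Replace each exchange of a round by the dynamics \eqref{eq:downhill}, run for a time $t\ge1$ with weight one on that link and weight zero elsewhere. The amount transferred is $(1-e^{-2t})/2$ times the gap at the start of the exchange, so \eqref{eq:service} holds with $\eps=0$. By Proposition~\ref{prop:stretched} and Lemma~\ref{lem:V}(a), the round multiplies $V$ by at most $1-cn^{-2/3}$. Letting $t\to\infty$ recovers the exact exchanges. \qedp

\subsection{Scope of the lower bound}

The control law enters the decay estimate of Theorem~\ref{thm:lower} only through \eqref{eq:slot}. This says that a group of nodes cut off from the others soon approaches its own average. The same attack delays any average-preserving protocol that satisfies \eqref{eq:slot}, so averaging faster does not remove the obstruction. Protocols that store and forward the initial values need not satisfy \eqref{eq:slot}, and the theorem does not apply to them.

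The attack switches up to $2n^2$ times per period. We claim no lower bound for jammers whose switching rate is bounded independently of $n$. The exponent $20$ in the condition on $\eps$ has not been optimized.

\section{Some examples}

Table~\ref{tab:graphs} applies the results to four families of graphs. The complete graph has $D=1$ and $h\ge1/8$. A cubic expander has $D\le C\ln n$ and $h\ge h_0$. The hypercube has $D=\log_2n$ and $h=1/(4\log_2n)$. A cubic graph on $k$ nodes has diameter at least $c\ln k$, so $\mathcal S_n$ has $D\ge cn^{1/3}\ln n$. Theorem~\ref{thm:lower} then shows that the order $n^{2/3}$ is exact for $\mathcal S_n$.

\begin{table}[h]
\centering
\caption{Order of $T(\G,\Phi)/(\Phi\ln(\Phi/\eps))$ for fixed $\alpha$, large $n$ and $\eps\le\Phi n^{-20}$}
\label{tab:graphs}
\begin{tabular}{|l|c|c|}
\hline
Topology & Lower bound & Upper bound\\
\hline\hline
Complete graph & $n$ & $n$\\ \hline
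Cubic expander & $n/\ln n$ & $n$\\ \hline
Hypercube & $n/\ln n$ & $n\ln n$\\ \hline
Stretched expander $\mathcal S_n$ & $n^{2/3}$ & $n^{2/3}$\\ \hline
\end{tabular}
\end{table}

In this regime, adding all the missing links to $\mathcal S_n$ multiplies its worst-case consensus time by a factor of order $n^{1/3}$.

\section{Concluding remarks}

For large networks and polynomially small sensitivity, we determined up to a factor $(\ln n)^{2/3}$ the best consensus time that a choice of topology can guarantee for self-triggered ternary averaging under independent link jamming. Two effects compete. On a graph of large diameter, averaging is slow by diffusion. On a graph of small diameter, a fast jammer can move the disagreement at little cost. Stretched expanders balance the two.

We have not closed the logarithmic gap in Corollary~\ref{cor:main}. It also remains open to find the order of the worst-case time for each individual graph, and to determine how it depends on the switching rate of the jammer.

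\appendix

\emph{Proof of Proposition~\ref{prop:stretched}.} Write $\xi=x(t_0)$. Call the paths that replace the edges \emph{chains}, and call their ends \emph{branch nodes}. A chain $W$ shares a branch node with four other chains. Let $N(W)$ be the union of these five chains, and let $\Lambda_W$ and $F_W$ be the sums of $\Lambda_e$ and $F_e$ over the links of $N(W)$. Then $\sum_W\Lambda_W\le5\Lambda$ and $\sum_WF_W\le5F$.

For an integer $s$ with $\ell/2\le s\le\ell-1$, let $\mathcal T_s$ be the tree formed by $W$ and the first $s$ interior nodes of each adjacent chain. It has four \emph{legs} of $s$ nodes, each ending in a \emph{tip}. Exactly four links leave $\mathcal T_s$, one at each tip.

\emph{Step 1: little mass passes from a tip to $W$.} Consider the linear system
\begin{equation}\label{eq:tree}
\dot z_i=\sum_{j\in\mathcal T_s:\ \{i,j\}\in\mathcal E}w_{\{i,j\}}(t)(z_j-z_i),\qquad i\in\mathcal T_s .
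\end{equation}
Its transition matrices have entries in $[0,1]$. We claim that a unit mass placed at a tip never produces a value above $1/s$ on $W$.

The transition matrices are limits of products of operations that transfer, across a single link, at most half of the gap between its endpoints. It suffices to treat such products. Fix $\beta>1/s$. We show by induction that $\{i:z_i\ge\beta\}$ is always a segment of the leg beginning at the tip, possibly empty.

Mass is conserved, so the segment has fewer than $s$ nodes. Hence the only link that can leave it lies within the leg. An operation on any other link does not change the set. After an operation on this link, the endpoint nearer the tip is still at least as large as the other endpoint, so the set is again such a segment. The claim follows.

\emph{Step 2: the price of one gap.} Remove from the interval $[\min_W\xi,\max_W\xi]$ the point $0$ and all values $\xi_i$ with $i\in N(W)$. What remains is a union of at most $C\ell$ disjoint open intervals. For one of them, $I=(a,b)$, put $g=b-a$ and $\nu=\max\{|a|,|b|\}$. Define
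\[
\Lambda_I:=\sum_{e\subset N(W)}\int_{t_0}^{t_1}|u_e||J_e\cap I|\,dt,\qquad
F_I:=\sum_{e\subset N(W)}\int_{t_0}^{t_1}|u_e|\sum_{i\in e}|x_i|\mathbf 1_I(x_i)\,dt .
\]
Then $\sum_I\Lambda_I\le\Lambda_W$ and $\sum_IF_I\le2F_W$. We claim that
\begin{equation}\label{eq:three}
g<3\eps,\qquad\text{or}\qquad g^2\le C\Lambda_I,\qquad\text{or}\qquad g\nu\le CF_I/\ell^2 .
\end{equation}

Assume that $g\ge3\eps$. At time $t_0$, some link $e$ of $W$ has one endpoint at most $a$ and the other at least $b$. Suppose first that no node of $W$ enters the closed middle third of $I$ during $[t_0,t_1]$. Then $J_e$ contains this middle third throughout, and \eqref{eq:service} gives $\Lambda_I\ge g^2/108$.

Suppose instead that a node $v\in W$ lies in the middle third at some time $t$. By rescaling a fixed smooth function, choose $\varphi$ equal to one on the middle third and zero outside $[a+g/6,\ b-g/6]$, with $|\varphi'|\le C/g$ and $|\varphi''|\le C/g^2$. Since $0\notin I$, every point $y$ in the support of $\varphi$ has $|y|\ge\nu/6$. Therefore
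\begin{equation}\label{eq:bump}
|\varphi'(y)|\le\frac C{g\nu}\,|y|\,\mathbf 1_I(y)\qquad\text{for all }y .
\end{equation}

The vector $z_i=\varphi(x_i)$, $i\in\mathcal T_s$, vanishes at $t_0$ and has $z_v(t)=1$. It solves \eqref{eq:tree} with two kinds of forcing terms. First, a link $e=\{i,j\}$ inside $\mathcal T_s$ contributes at node $i$ the term
\[
w_e\big[\varphi'(x_i)(x_j-x_i)-\varphi(x_j)+\varphi(x_i)\big].
\]
By Taylor's formula, its size is at most $w_e|J_e|\int_{J_e}|\varphi''|\le C|u_e||J_e\cap I|/g^2$. Second, the link $\{i,j\}$ that leaves $\mathcal T_s$ at a tip $i$ contributes $\varphi'(x_i)u_{ij}$ at that tip.

We apply variation of constants, using Step 1 and \eqref{eq:bump} for the terms at the tips. This yields
\[
1\le\frac{C\Lambda_I}{g^2}+\frac{CF_{I,s}}{g\nu\ell},
\]
where $F_{I,s}$ is the part of $F_I$ due to the four links leaving $\mathcal T_s$. There are at least $\ell/3$ choices of $s$, and they involve different links. For one of them, $F_{I,s}\le3F_I/\ell$. This proves \eqref{eq:three}.

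\emph{Step 3: the oscillation along a chain.} Let $\omega_W=\max_W\psi(\xi)-\min_W\psi(\xi)$ and $M_W=\max_W|\xi|$. By \eqref{eq:psi}, $\omega_W$ is at most the sum of $2g\nu$ over the intervals of Step 2, and each of them has $\nu\le M_W$. Split this sum according to \eqref{eq:three}, and use the Cauchy--Schwarz inequality for the second alternative. We obtain
\begin{equation}\label{eq:chain}
\omega_W\le CM_W\big(\ell\eps+\sqrt{\ell\Lambda_W}\big)+CF_W/\ell^2 .
\end{equation}

\emph{Step 4: summation over the chains.} Put $\Omega=\ell\sum_W\omega_W$, and let $\zeta$ be a median of $\xi$ over the branch nodes. Inequality \eqref{eq:coarea}, applied to the cubic expander, gives
\[
\sum_{i\text{ branch}}|\psi(\xi_i)-\psi(\zeta)|\le C\sum_W\omega_W .
\]
A chain $W$ has at most $3\ell$ nodes, and their values of $\psi(\xi)$ are within $\omega_W$ of the value at either end. Since $\xi$ has zero sum, \eqref{eq:psi} yields
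\begin{equation}\label{eq:poincare}
\|\xi\|^2\le\sum_i(\xi_i-\zeta)^2\le2\sum_i|\psi(\xi_i)-\psi(\zeta)|\le C\Omega .
\end{equation}
Also, $M_W^2\le\xi_i^2+\omega_W$ for every $i\in W$. Each chain has at least $\ell$ nodes and each node lies on at most three chains, so
\[
\ell\sum_WM_W^2\le3\|\xi\|^2+\Omega\le C\Omega .
\]
There are at most $3n/(2\ell)$ chains. Multiply \eqref{eq:chain} by $\ell$, sum over $W$, and apply the Cauchy--Schwarz inequality to get
\[
\Omega\le C\sqrt\Omega\,\sqrt{\ell^2n\eps^2+\ell^2\Lambda}+CF/\ell .
\]
Hence $\Omega\le C(\ell^2\Lambda+F/\ell+\ell^2n\eps^2)$, and \eqref{eq:poincare} completes the proof. \qedp

\end{document}
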